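# A Direct Proof of the Loss Formula for the Random Gradient-Free Estimator with Unit Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random gradient-free (RGF) estimator, which averages finite differences of a function along i.i.d. random unit directions. For a function differentiable at the query point, Cheng, Dong, Pang, Su and Zhu determined the optimally rescaled mean squared error of this estimator in the limit of vanishing step size. Their proof has two stages: it evaluates the loss of a linearized estimator, and then transfers the result to the actual one. In this paper, we give a one-stage proof under the same assumptions. For small step sizes, the actual loss is already an explicit function of two moments of a single query, and their limits follow from the definition of the derivative. The proof needs no auxiliary estimator and no lemmas. We also recover the optimal coefficient of the prior-guided RGF method, in dimension at least two, by minimizing a polynomial of degree at most two.

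## 1 Introduction

A score-based black-box attack can evaluate the loss of a target model but cannot differentiate it. Many such attacks therefore estimate the gradient from finite differences along random directions. The quality of the estimate depends on how the directions are drawn.

Cheng et al. [1] made this dependence explicit. Their Theorem 1 states that, for i.i.d. unit directions and an objective differentiable at the query point, the limiting loss of the estimator depends on the sampling distribution only through its second-moment matrix. They optimize the resulting formula to obtain their prior-guided random gradient-free (P-RGF) method. To prove the formula, they first replace the finite differences by directional derivatives, and afterwards justify the replacement by a separate approximation argument.

We show that this detour can be removed. The algebra behind the formula uses only that the directions are i.i.d. and have unit length, so it applies to the finite differences themselves. Carrying it out first reduces the problem to the mean and the mean square of one query, whose limits are immediate. This gives the full theorem in a few lines, together with an exact expression for the loss at small nonzero step sizes. The original proof is also elementary, and we introduce no new tool. The simplification is that one of its two stages is no longer needed.

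## 2 Background

In this section, we recall the estimator and review its earlier analyses.

### 2.1 Random gradient-free method

Let $f:\mathbb{R}^D\to\mathbb{R}$ be the attack objective and $x$ the current input. We take $f$ to be Borel measurable, so that the quantities below are random variables. Given a step size $\sigma\neq0$ and an integer $q\ge1$, the RGF estimator [1, 3] is

$$
\hat g=\frac1q\sum_{i=1}^q\hat g_i,\qquad \hat g_i=\delta(u_i)\,u_i,\qquad \delta(u)=\frac{f(x+\sigma u)-f(x)}{\sigma}. \tag{1}
$$

Here $u_1,\dots,u_q$ are independent copies of a random vector $u$ with Euclidean norm $\|u\|=1$. The distribution of $u$ is otherwise arbitrary, and we write $\mathbf C=\mathbb E[uu^\top]$.

### 2.2 Analyses of the estimation error

The closest work is the proof in Appendix A.1 of Cheng et al. [1], which is the simplest earlier proof of the full theorem that we know. We compare the two proofs in Sec. 3.2. The theorem is restated in the journal version [2], whose supplementary material is not part of our comparison.

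Several works analyze similar estimators under different assumptions. Tu et al. [4] bound the mean squared error of a rescaled estimator for uniform directions and a Lipschitz gradient. Maheswaranathan et al. [5] compute the bias and variance for Gaussian directions guided by surrogate gradients, treating a second-order Taylor expansion as exact. Gao and Sener [6] find the limiting mean squared error for directions with i.i.d. centered coordinates. None of these statements covers an arbitrary distribution on the sphere.

We split a squared sum into diagonal and off-diagonal terms, which is a standard device. In particular, Rando et al. [7] apply it at a nonzero step size to uniform spherical directions.

## 3 Methodology

In this section, we first recall the loss function of [1]. We then state the theorem and explain what the direct proof saves. Finally, we apply the theorem to the P-RGF method.

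### 3.1 Gradient estimation framework

Write $g=\nabla f(x)$. Since an attack normalizes its gradient estimate, Cheng et al. measure the error after the best nonnegative rescaling:

$$
L(\hat g)=\min_{b\ge0}\ \mathbb E\|g-b\hat g\|^2. \tag{2}
$$

### 3.2 Loss of the RGF estimator

**Theorem 1** (Cheng et al. [1]; proof in Appendix A.1). *Let $f$ be differentiable at $x$, and let $u_1,\dots,u_q$ be i.i.d. unit vectors with second-moment matrix $\mathbf C$. Then*

$$
\lim_{\sigma\to0}L(\hat g)=\|g\|^2-\frac{(g^\top\mathbf Cg)^2}{\left(1-\frac1q\right)g^\top\mathbf C^2g+\frac1q\,g^\top\mathbf Cg}. \tag{3}
$$

*When $g^\top\mathbf Cg=0$, the fraction has the form $0/0$ and is read as $0$.*

The proof in [1] evaluates the loss of the linearized estimator $\hat g'=\frac1q\sum_i(u_i^\top g)u_i$. It must then show that $L(\hat g)\to L(\hat g')$, which compares two minimization problems for two random vectors, each built from $q$ samples.

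We work only with $\hat g$, through the two moments

$$
m=\mathbb E[\delta(u)\,u],\qquad s=\mathbb E[\delta(u)^2]. \tag{4}
$$

The averaging over the samples and the minimization over $b$ are both done exactly, before $\sigma$ tends to zero. This takes no more algebra than the linearized case alone, and it yields the closed form in Eq. (8). The only analytic fact left to use is that a uniform limit passes through an expectation.

### 3.3 Solving for the optimal $\lambda$

Suppose that $D\ge2$ and $g\ne0$. Let $v$ be a unit vector, such as the normalized gradient of a surrogate model, and let $\alpha=v^\top g/\|g\|$. The P-RGF method draws unit directions with

$$
\mathbf C=\lambda vv^\top+\frac{1-\lambda}{D-1}(\mathbf I-vv^\top),\qquad \lambda\in[0,1]. \tag{5}
$$

**Corollary 1** (Cheng et al. [1]; proof in Appendix A.2). *Under the assumptions of Theorem 1, let $D\ge2$, $g\neq0$ and $N=D+2q-2$. Over the family in Eq. (5), the limiting loss is minimized by*

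$$
\lambda^*=\begin{cases}
0 & \text{if } N\alpha^2\le1,\\[4pt]
\dfrac{(1-\alpha^2)(N\alpha^2-1)}{2Dq\alpha^2-DN\alpha^4-1} & \text{if } 1<N\alpha^2<2q-1,\\[10pt]
1 & \text{if } N\alpha^2\ge2q-1.
\end{cases}
$$

*If $q=1$ and $\alpha^2=1/D$, the first and last cases overlap, and every $\lambda$ is optimal.*

To derive this, we replace $\lambda$ by the share of $g^\top\mathbf Cg$ contributed by $v$. The problem then becomes the minimization of a polynomial of degree at most two, and both thresholds can be read off its derivative. Such normalizations are familiar from fractional programming [8]. Maheswaranathan et al. [5] also reparameterize their Gaussian tuning problem to obtain a convex quadratic.

## 4 Conclusion

In this paper, we gave a one-stage proof of the RGF loss formula of Cheng et al. for arbitrary i.i.d. unit directions and objectives differentiable at the query point. Computing the loss before taking the limit removes the linearized estimator and the argument that compares it with the actual one.

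## References

[1] S. Cheng, Y. Dong, T. Pang, H. Su, and J. Zhu. Improving black-box adversarial attacks with a transfer-based prior. In *NeurIPS*, 2019. arXiv:1906.06919.

[2] Y. Dong, S. Cheng, T. Pang, H. Su, and J. Zhu. Query-efficient black-box adversarial attacks guided by a transfer-based prior. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022. arXiv:2203.06560.

[3] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

[4] C.-C. Tu, P. Ting, P.-Y. Chen, S. Liu, H. Zhang, J. Yi, C.-J. Hsieh, and S.-M. Cheng. AutoZOOM: Autoencoder-based zeroth order optimization method for attacking black-box neural networks. In *AAAI*, 2019. arXiv:1805.11770.

[5] N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein. Guided evolutionary strategies: Augmenting random search with surrogate gradients. In *ICML*, 2019. arXiv:1806.10230.

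[6] K. Gao and O. Sener. Generalizing Gaussian smoothing for random search. In *ICML*, 2022. arXiv:2211.14721.

[7] M. Rando, C. Molinari, L. Rosasco, and S. Villa. A structured tour of optimization with finite differences. arXiv:2505.19720, 2025.

[8] A. Charnes and W. W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9, 1962.

## A Proofs

### A.1 Proof of Theorem 1

**Remark.** The degenerate case, also discussed in [1], is immediate. If $g^\top\mathbf Cg=\mathbb E[(u^\top g)^2]=0$, then every $u_i$, and hence $\hat g$, is almost surely orthogonal to $g$. So $b=0$ is optimal and $L(\hat g)=\|g\|^2$ for every $\sigma$. We may therefore assume that $g^\top\mathbf Cg>0$.

*Proof.* Differentiability at $x$ says that $\delta(u)\to u^\top g$ uniformly on the unit sphere as $\sigma\to0$. Hence $\delta$ is bounded for small $\sigma$, and

$$
m=\mathbb E[\delta(u)\,u]\to\mathbf Cg,\qquad s=\mathbb E[\delta(u)^2]\to g^\top\mathbf Cg. \tag{6}
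$$

The expectation $\mathbb E[\hat g_i^\top\hat g_j]$ equals $s$ for the $q$ pairs with $i=j$, because $\|u_i\|=1$. It equals $\|m\|^2$ for the other $q(q-1)$ pairs, by independence. Therefore

$$
\mathbb E\|g-b\hat g\|^2=\|g\|^2-2b\,g^\top m+b^2\left[\left(1-\tfrac1q\right)\|m\|^2+\tfrac1q\,s\right]. \tag{7}
$$

By Eq. (6), both $g^\top m$ and $s$ are positive for small $\sigma$. This parabola then attains its minimum at a positive $b$, so

$$
L(\hat g)=\|g\|^2-\frac{(g^\top m)^2}{\left(1-\frac1q\right)\|m\|^2+\frac1q\,s}. \tag{8}
$$

Letting $\sigma\to0$ and using Eq. (6) with $\|\mathbf Cg\|^2=g^\top\mathbf C^2g$ gives Eq. (3). ∎

### A.2 Proof of Corollary 1

*Proof.* The right side of Eq. (3) is homogeneous of degree two in $g$, so we may take $\|g\|=1$. Put $t=\alpha^2$ and $c=(1-\lambda)/(D-1)$. Then

$$
a:=g^\top\mathbf Cg=\lambda t+c(1-t),\qquad g^\top\mathbf C^2g=\lambda^2t+c^2(1-t).
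$$

If $t=1$, then $\lambda=1$ gives limiting loss zero. If $t=0$, the limiting loss is $1-qc/((q-1)c+1)$, which decreases in $c$, so $\lambda=0$ is optimal. Both cases agree with the claim.

Now let $0<t<1$, and set $p=\lambda t/a$. The map $\lambda\mapsto p$ is an increasing bijection of $[0,1]$, with $\lambda=ap/t$ and $c=a(1-p)/(1-t)$. Substituting these into $\lambda+(D-1)c=1$ and into the expression for $g^\top\mathbf C^2g$ gives

$$
\frac1a=\frac pt+\frac{(D-1)(1-p)}{1-t},\qquad \frac{g^\top\mathbf C^2g}{a^2}=\frac{p^2}{t}+\frac{(1-p)^2}{1-t}. \tag{9}
$$

By Theorem 1, the limiting loss is $1-q/Q(p)$, where

$$
Q(p)=\frac{(q-1)p^2+p}{t}+\frac{(q-1)(1-p)^2+(D-1)(1-p)}{1-t}>0.
$$

It remains to minimize $Q$ on $[0,1]$. Its derivative is

$$
Q'(p)=\frac{2(q-1)p+1-Nt}{t(1-t)}.
$$

If $Nt\le1$, then $Q'\ge0$ on $[0,1]$, and $p=\lambda=0$ is optimal. If $Nt\ge2q-1$, then $Q'\le0$ on $[0,1]$, and $p=\lambda=1$ is optimal. Both conditions hold exactly when $q=1$ and $t=1/D$, in which case $Q$ is constant.

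In the remaining case $q\ge2$, and the minimum is at $p=(Nt-1)/(2q-2)\in(0,1)$. From $\lambda=ap/t$ and Eq. (9),

$$
\lambda^*=\frac{(1-t)(Nt-1)}{(1-t)(Nt-1)+(D-1)\,t\,(2q-1-Nt)}=\frac{(1-t)(Nt-1)}{2Dqt-DNt^2-1},
$$

where the last step uses $N+1+(D-1)(2q-1)=2Dq$. ∎
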